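# HowLong: A Sharp Threshold for Discovering Data Sources through Mentions

Claude

*Autonomous unpublished manuscript*

## Abstract

The *WhichStreams* algorithm follows $k$ users of a social network at a time, and learns that other users exist only when followed users mention them. Its guarantee starts once the best users are known. We determine the cost of reaching that point in a network of $K$ users whose cuts carry mentions at rate at least $\lambda$. Following each known user slightly more than $(\ln 2)^2K/(\lambda\ln K)$ times suffices, and the constant $(\ln 2)^2$ is optimal. Always following the least-followed users finds everybody in $O(K^2/(\lambda\ln K))$ follows, and no adaptive policy improves this order, whereas *WhichStreams* can need exponential time. For $k\le K^{1-\gamma}$ with $\gamma>0$ fixed, the minimax regret over $n$ rounds has order $\min\{kn,\ \sqrt{kKn}+K^2/(\lambda\ln K)\}$.

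## 1 Introduction

A streaming interface lets a client listen to a few accounts of a social network, but does not supply a list of accounts. Gisselbrecht, Denoyer, Gallinari and Lamprier (2015) treat the choice of accounts as a bandit problem. Their *WhichStreams* algorithm starts from a few seeds and adds to its pool every user referenced in the captured messages. On Twitter, it grew a pool of 500,000 users from three news accounts.

Following a user therefore has two uses: it measures the user, and it may reveal someone better. Bandit indices account only for the first. A user who posts nothing of value is soon neglected, even when that user is the only route to the best source. *WhichStreams* gives a newcomer top priority for exactly one round. **How long should that priority last, and could a cleverer search do better than giving everybody the same quota?**

We assume only that no cut between the seeds and the wanted user has mention rate below $\lambda$. A sweep through the pool then finds somebody new with probability at least $1-e^{-\lambda}$, so $O(K^2/\lambda)$ follows suffice. We show that exactly one factor $\ln K$ can be saved. With
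$$m^*=\frac{(\ln 2)^2\,K}{\lambda\ln K},$$
our results are as follows.

- The quota needed in the worst case is $(1+o(1))m^*$ (Propositions 2 and 5).
- The worst-case discovery time of *WhichStreams* is $\exp((1+o(1))m^*/3)$ (Propositions 4 and 5).
- A rule without parameters needs $O(K^2/(\lambda\ln K))$ follows, and every adaptive policy needs that many (Propositions 3 and 6). This determines the minimax regret (Proposition 7).
- When mentions are reciprocal, $2K^{3/2}/\lambda$ follows suffice (Proposition 8).

Section 2 defines the task and Section 3 analyzes quotas. Section 4 studies worst-case networks. Section 5 discusses earlier work.

## 2 Data Capture through Mentions

There is a set $\mathcal U$ of $K$ users, containing a set $\mathcal S$ of at least $k$ seeds. Each user $i$ has an i.i.d. sequence of pairs $(g_{i,s},M_{i,s})_{s\ge1}$. Here $g_{i,s}\in[0,1]$ is a reward with mean $\mu_i$, and $M_{i,s}\subseteq\mathcal U$ is a set of mentioned users. Different users have independent sequences. Within a pair, any dependence is allowed.

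Initially only the seeds are known. In round $t$, the policy:

1. follows a set $\mathcal K_t$ of $k$ distinct known users;
2. observes $(g_{i,s},M_{i,s})$ for each $i\in\mathcal K_t$, where this is its $s$-th follow of $i$;
3. adds the mentioned users to the known ones.

The *count* of a user is the number of times it has been followed so far. With $\mathcal K^*$ a set of $k$ users of largest means, known or not, the regret is
$$R_n=n\sum_{i\in\mathcal K^*}\mu_i-\mathbb E\sum_{t=1}^n\sum_{i\in\mathcal K_t}\mu_i .$$

For $0<\lambda\le1$, a user $u$ is **$\lambda$-visible** if
$$\sum_{i\in A}\mathbb P(M_{i,1}\not\subseteq A)\ge\lambda\qquad\text{whenever }\mathcal S\subseteq A\subseteq\mathcal U\setminus\{u\}.\tag{1}$$
Individual mention probabilities may be arbitrarily small.

Throughout, $\gamma,\varepsilon\in(0,1)$ are fixed and $k\le K^{1-\gamma}$. The Twitter figures of the source paper, $k=5000$ and $K\ge2.4\cdot10^8$, allow $\gamma=1/2$. "Large $K$" means larger than a constant depending only on $\gamma$ and $\varepsilon$. All $o(1)$ terms are uniform in $k$, $\lambda$ and the network.

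## 3 Quota approach

We first reduce discovery to the existence of a chain of mentions. We then find when such a chain must exist, and apply the answer to two policies.

### 3.1 Background: Chains and Flows

**Policies** *WhichStreams* follows the $k$ known users of highest score. A user of count $0$ has score $+\infty$. A user of count $\tau\ge1$, with empirical mean $\widehat\mu$ and variance $\widehat\sigma^2$, has score
$$\widehat\mu+\sqrt{\frac{2\widehat\sigma^2\ln t}{\tau}}+\frac{3\ln t}{\tau}.\tag{2}$$
By *WhichStreams with quota $m$* we mean the variant that keeps the score infinite while $\tau<m$. We also consider the following rule.

```
Algorithm 1: LeastFollowed
for t = 1, 2, ... do
    Follow k known users of smallest count (ties arbitrary);
    Add the mentioned users to the pool;
end
```

A policy *respects quota $m$* if, in each round, either all followed users have count below $m$, or all known users of count below $m$ are followed. *WhichStreams* with quota $m$ respects quota $m$. *LeastFollowed* respects every quota at once.

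**Chains** An *$m$-chain* to $u$ consists of distinct users $v_0\in\mathcal S,v_1,\dots,v_\ell=u$ and indices $s_0,\dots,s_{\ell-1}\le m$ with $v_{j+1}\in M_{v_j,s_j}$. Its *delay* is $\sum_js_j$, which is at most $Km$.

**Lemma 1.** *If $u$ has an $m$-chain of delay $d$, a policy respecting quota $m$ discovers $u$ within $Km/k+d$ rounds.*

*Proof.* At most $Km/k$ rounds follow only users of count below $m$. Consider any other round that starts with $u$ unknown, and let $v_j$ be the last known user of the chain. Since $v_{j+1}$ is unknown, the count of $v_j$ is below $s_j\le m$, so $v_j$ is followed. Each $v_j$ plays this role at most $s_j$ times. □

**Flows** We use extra randomness, in the analysis only, to mark at most one user in each mention set.

**Lemma 2.** *Let $u\notin\mathcal S$ be $\lambda$-visible. There are pointers $X_{i,s}\in M_{i,s}\cup\{\bot\}$, i.i.d. in $s$ and independent across users, such that $f_{ij}=\mathbb P(X_{i,s}=j)$ is an acyclic flow of value $\lambda$ from $\mathcal S$ to $u$. No flow enters $\mathcal S$ or leaves $u$.*

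*Proof.* Form a graph on the users and on all pairs $(i,M)$. Give the arc $i\to(i,M)$ capacity $\mathbb P(M_{i,1}=M)$, and give the arcs $(i,M)\to j$, for $j\in M$, infinite capacity.

Take a finite cut between $\mathcal S$ and $u$, and let $A$ be the set of users on its source side. The cut contains $i\to(i,M)$ whenever $i\in A$ and $M\not\subseteq A$. By (1), its capacity is at least $\lambda$.

Treating $\mathcal S$ as one source, the max-flow min-cut theorem gives an acyclic flow $\varphi$ of value $\lambda$. When $M_{i,s}=M$, set $X_{i,s}=j$ with probability $\varphi((i,M)\to j)/\mathbb P(M_{i,1}=M)$, and set $X_{i,s}=\bot$ with the remaining probability. □

Put $f_i=\sum_jf_{ij}$. Start a path at seed $i$ with probability $f_i/\lambda$, and move from $i$ to $j$ with probability $f_{ij}/f_i$ until $u$ is reached. Let $\Gamma$ be this path with $u$ removed. Flow conservation and induction in topological order give
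$$\mathbb P(i\in\Gamma)=\frac{f_i}{\lambda},\qquad\text{hence}\qquad\mathbb E\sum_{i\in\Gamma}\frac1{f_i}\le\frac K\lambda.\tag{3}$$
In particular, a policy that knew the network could reach $u$ in $K/\lambda$ expected rounds with a single stream.

**Two inequalities** For all $x>0$,
$$1-e^{-x}\ge\exp\big(-(\ln2)^2/x\big).\tag{4}$$
With $p=e^{-x}$, this says $\ln p\,\ln(1-p)\le(\ln2)^2$. The product is symmetric about $1/2$, and its derivative has the sign of $(1-p)\ln(1-p)-p\ln p$. That function is concave on $[0,1/2]$ and vanishes at both ends. So the product is largest at $p=1/2$.

We also use Chernoff's bounds for a binomial variable $Z$. If $\mathbb EZ\ge x$, then $\mathbb P(Z<x/2)\le e^{-x/8}$. If $\mathbb EZ\le x$, then $\mathbb P(Z>2x)\le e^{-x/3}$.

### 3.2 The Quota Threshold

Near the threshold, one random path is very unlikely to be a chain. We therefore send many paths. Users carrying much flow can serve all of them, and users carrying little flow are seldom visited twice.

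**Proposition 1.** *Let $u$ be $\lambda$-visible. Let $m,N$ be positive integers and $\eta,\theta\in(0,1]$, with $4N\le\lambda m$ and $8NK\theta^2\le\eta$. Except with probability at most*
$$2Ke^{-\lambda m\theta/12}+\exp\Big(-\frac\eta4\,N\,K^{-(1+\eta)m^*/m}\Big),\tag{5}$$
*there is an $m$-chain to $u$ of delay at most $5KN/\lambda+2Km\theta$.*

*Proof.* We may assume $u\notin\mathcal S$. Take the pointers of Lemma 2. For a user with $f_i>0$, the pointers other than $\bot$ have i.i.d. destinations with law $f_{ij}/f_i$. Their positions in the sequence are independent of their destinations. Call $i$ *light* if $0<f_i\le\lambda\theta$ and *heavy* if $f_i>\lambda\theta$. Put $B=(1+\eta)K/\lambda$.

*Step 1: walkers.* Send $N$ walkers, one after another. Each starts at seed $i$ with probability $f_i/\lambda$. At each user, it consumes the first unused pointer other than $\bot$ and moves to its destination. Its *trace* is the set of users at which it consumes a pointer.

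A walker stops on reaching $u$. It also stops, without consuming a pointer, if continuing would make the sum of $1/f_i$ over its trace exceed $B$. The traces are thus i.i.d. truncated copies of $\Gamma$, independent of all pointer positions.

*Step 2: light users.* Every trace satisfies
$$\sum_{i\text{ light, in the trace}}\frac{f_i}\lambda\ \le\ \lambda\theta^2\sum_{i\text{ in the trace}}\frac1{f_i}\ \le\ 2K\theta^2.$$
By (3), a fresh copy of $\Gamma$ meets a light user of an earlier trace with probability at most $2NK\theta^2\le\eta/4$. By (3) and Markov's inequality, it satisfies $\sum_{i\in\Gamma}1/f_i\le B$ with probability at least $\eta/(1+\eta)\ge\eta/2$.

Call a walker *good* if it reaches $u$ and its trace contains no light user of an earlier trace. Given the earlier walkers, each walker is good with probability at least $\eta/4$.

Call a good walker *successful* if every pointer it consumes at a light user has position at most $m$. These are the first pointers other than $\bot$ of those users, and their positions have played no part in the success of earlier walkers. Given its trace and the past, (4) shows that a good walker is successful with probability
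$$\prod_{i\text{ light, in the trace}}\big(1-(1-f_i)^m\big)\ \ge\ \exp\Big(-\frac{(\ln2)^2B}{m}\Big)=K^{-(1+\eta)m^*/m}.$$
The second term of (5) therefore bounds the probability that no walker is successful.

*Step 3: heavy users.* For heavy $i$, put
$$x_i=\max\{4Nf_i/\lambda,\ \lambda m\theta\},\qquad q_i=\lceil x_i/f_i\rceil.$$
Then $q_i\le m$, because $4N\le\lambda m$ and $f_i>\lambda\theta$.

The number of pointers other than $\bot$ in the first $q_i$ positions is binomial with mean at least $x_i$. The number of traces containing $i$ is binomial with mean at most $x_i/4$. Except with probability $2e^{-x_i/12}$, the first number is at least $x_i/2$ and the second is at most $x_i/2$.

So, outside an event bounded by the first term of (5), every pointer consumed at every heavy user $i$ has position at most $q_i$.

*Step 4: the chain.* Outside both exceptional events, a successful walker gives an $m$-chain. Its index at each user $i$ is at most $4N/\lambda+1+\lambda m\theta/f_i$. For heavy users this bounds $q_i$, and for light users it bounds $m$. Summing over at most $K$ users gives delay at most $5KN/\lambda+\lambda m\theta B$, and $\lambda B\le2K$. □

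**Proposition 2.** *For large $K$ and $m\ge(1+\varepsilon)m^*$, with probability at least $1-\exp(-K^{\varepsilon/17})$, every $\lambda$-visible user has an $m$-chain. Any policy respecting quota $m$ then discovers all these users within $2Km$ rounds.*

*Proof.* Put $\delta=\varepsilon/16$ and apply Proposition 1 with
$$\eta=\varepsilon/2,\qquad\theta=K^{-1+\delta},\qquad N=\lceil K^{1-3\delta}\rceil.$$
Its hypotheses hold for large $K$, since $\lambda m\ge(\ln2)^2K/\ln K$ and $NK\theta^2\le2K^{-\delta}$.

We have $(1+\eta)m^*/m\le1-\varepsilon/4=1-4\delta$. Hence (5) is at most
$$2K\exp\Big(-\frac{(\ln2)^2K^\delta}{12\ln K}\Big)+\exp\Big(-\frac{\varepsilon K^\delta}8\Big).$$
Take a union bound over users and apply Lemma 1. □

### 3.3 Discovery Times

Proposition 2 does not exploit the $k$ parallel streams. For that we need the bound on the delay.

**Proposition 3.** *Let $K$ be large, $m=\lceil8m^*/\gamma\rceil$ and $\rho=\exp(-K^{\gamma/6})$. Let $T$ be the number of rounds LeastFollowed takes to discover all $\lambda$-visible users. Then*
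$$\mathbb P(T>2Km/k)\le\rho,\qquad\mathbb E\,T\le\frac{3Km}k=O\Big(\frac{K^2}{\gamma\,k\lambda\ln K}\Big).$$

*Proof.* Apply Proposition 1 with $\eta=1$, $\theta=K^{-1+\gamma/5}$ and $N=\lceil K^{\gamma/2}\rceil$. Its hypotheses hold for large $K$. We have $NK^{-2m^*/m}\ge K^{\gamma/4}$ and $\lambda m\theta\ge K^{\gamma/5}/\ln K$, so $K$ times (5) is at most $\rho$. The delay is at most
$$10K^{1+\gamma/2}/\lambda+2mK^{\gamma/5}\le K^\gamma m\le Km/k.$$
Lemma 1 gives the first claim.

Now cut every user's sequence into blocks of length $m$. Let $J$ be the first block within which all $\lambda$-visible users have such chains. Blocks are independent, so $\mathbb P(J\ge j)\le\rho^{j-1}$. If $J=j\ge2$, all these users have $jm$-chains, and Lemma 1 gives $T\le2Kjm$. Thus
$$\mathbb ET\le\frac{2Km}k+2Km\sum_{j\ge2}j\rho^{j-1}\le\frac{3Km}k.\qquad\square$$

The original algorithm also fills the quota eventually, through the last term of (2).

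**Proposition 4.** *With probability $1-o(1)$, WhichStreams discovers all $\lambda$-visible users within $\exp((1+\varepsilon)m^*/3)$ rounds.*

*Proof.* Put $n=\lfloor\exp((1+\varepsilon)m^*/3)\rfloor$ and $m=\lceil(1+\varepsilon/2)m^*\rceil$. For large $K$ and $n/2\le t\le n$, a known user of count below $m$ has score at least $3\ln t/m\ge1+\varepsilon/4$.

Since $\widehat\mu,\widehat\sigma^2\le1$, any user with score at least $1+\varepsilon/4$ has count at most $C_\varepsilon\ln n$. So whenever some known user has count below $m$, a user of count at most $C_\varepsilon\ln n$ is followed. This happens in at most $K(C_\varepsilon\ln n+1)=o(n)$ rounds.

At some round in $[n/2,n]$, therefore, all known users have count at least $m$. Every user with an $m$-chain is then known, and Proposition 2 applies. □

## 4 Worst-case Networks

We now show that these bounds are attained. In both constructions, a *hub* always mentions everybody and is reached from the seeds by $w$ disjoint paths. Each user on a path mentions the next one with probability $\lambda/w$.

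All users are then $\lambda$-visible. Indeed, if $A$ in (1) contains the hub, the sum is at least $1$. Otherwise each path leaves $A$ and contributes at least $\lambda/w$.

### 4.1 Parallel Paths

**Proposition 5.** *There are networks in which all users are $\lambda$-visible and the unique best user $u$ satisfies the following with probability $1-o(1)$.*

1. *There is no $m$-chain to $u$ with $m\le(1-\varepsilon)m^*$.*
2. *WhichStreams does not discover $u$ within $\exp((1-\varepsilon)m^*/3)$ rounds. The same holds with any quota up to $(1-\varepsilon)m^*$.*

*Proof.* Let $D=\lceil\log_2K\rceil$ and $w=\lfloor(K-k-1)/D\rfloor$. Take $w$ paths of $D$ users, each starting at a seed and leading to the hub $u$. Add $k$ further seeds with constant reward $1-\varepsilon/2$. The hub has reward $1$ and all remaining users have reward $0$. There are no other mentions.

For $m\le(1-\varepsilon)m^*$ we have $m\lambda/w\le(1-\varepsilon+o(1))\ln2$. For large $K$, a given link thus appears within $m$ follows with probability at most $p=1-2^{-(1-\varepsilon/2)}<1/2$. A chain exists with probability at most $wp^D\le(2p)^D=o(1)$. This proves the first claim.

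The $k$ extra seeds always have score at least $1-\varepsilon/2$. A path user that has filled its quota has score $3\ln t/\tau$, so it is followed only if $\tau\le3\ln t/(1-\varepsilon/2)$. Within the stated time, its count is therefore at most
$$\frac{1-\varepsilon}{1-\varepsilon/2}\,m^*+1\le(1-\varepsilon/2)m^*.$$
The computation above, with $\varepsilon/2$ in place of $\varepsilon$, proves the second claim. □

As the quota crosses $m^*$, the worst-case discovery time of *WhichStreams* thus falls from exponential in $m^*$ to $O(Km^*)$.

### 4.2 Paths Hidden among Decoys

An adaptive policy solves the previous network by committing to one path. To defeat every policy, we hide each path in a random graph. The policy may explore a constant fraction of that graph, and repeated names then expose many decoys. The next lemma shows that this information is not enough.

**A search game** There are $d\ge10$ *decoys* and a *track* $v_0,\dots,v_D$. Every user has two slots, labelled $0$ and $1$. A uniform string $\sigma\in\{0,1\}^D$ is hidden. For $j<D$, slot $\sigma_j$ of $v_j$ holds $v_{j+1}$. All other slots hold independent uniform decoys.

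The player initially sees $v_0$ and makes $Q=\lfloor d/10\rfloor$ queries. A query either opens an unopened slot of a user already seen, or requests an independent uniform decoy. The answer says only that the user obtained is new, or which earlier user it is.

**Lemma 3.** *The player meets $v_D$ with probability at most $Q(5/8)^D$.*

*Proof.* We may take the player to be deterministic. Let $P_\sigma$ be the law of the transcript given $\sigma$. Let $P_0$ be its law when all slots, including both slots of $v_0$, hold uniform decoys.

Fix $\sigma$ and a transcript possible under $P_\sigma$. Together they determine which users are on the track. Before a given query, suppose that $h\le d/10$ users other than $v_0$ have been seen, of which $j\le D$ are on the track. The next answer has the following probabilities.

| Query and answer | $P_\sigma$ | $P_0$ |
|---|---|---|
| slot holding the next track user; new user | $1$ | $(d-h)/d$ |
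| other query; new user | $(d-h+j)/d$ | $(d-h)/d$ |
| other query; a given earlier decoy | $1/d$ | $1/d$ |

The first row occurs at most $D$ times. The likelihood ratio of the transcript is therefore at most
$$\Big(\frac{10}9\Big)^D\Big(1+\frac{10D}{9d}\Big)^{d/10}\le\Big(\frac{10}9e^{1/9}\Big)^D\le\Big(\frac54\Big)^D.$$

A fixed transcript is both possible and winning for at most $Q$ strings $\sigma$. Indeed, once we specify which seen user is $v_D$, we recover $\sigma$ by tracing back the slots through which users first appeared. Summing over transcripts and averaging over $\sigma$ gives the bound $2^{-D}Q(5/4)^D$. □

**Proposition 6.** *For every policy, even one that knows $K$ and $\lambda$, there is a network with the following properties. All users are $\lambda$-visible, $k$ users have reward $1$, and the others have reward $0$. With probability $1-o(1)$, no user of reward $1$ is discovered in the first $K^2/(2000\,\lambda\ln K)$ follows.*

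*Proof.* Put $D=\lceil5\ln K\rceil$, $w=\lfloor K/(4D+4)\rfloor$ and $r=\lambda/w$. We draw a random network consisting of:

- $k$ users of reward $1$, one of which is the hub;
- $w$ tracks as in the game, with independent hidden strings, whose first users are the seeds;
- $d=K-k-w(D+1)$ decoys, shared by all tracks.

For large $K$ we have $w\ge k$, $d\ge K/2$ and $r\le1/2$. The last user of each track mentions the hub with probability $r$, and otherwise nobody. Every decoy and every other track user mentions the occupant of slot $0$ with probability $r$, the occupant of slot $1$ with probability $r$, and otherwise nobody. Names are assigned by a uniform permutation. We order the follows within each round arbitrarily.

Fix a track. Consider the event that its last user is the first track end to be mentioned, and that this happens within the first $Q$ mentions. A player of the game on this track can simulate the policy up to that moment. The player generates the other tracks and the choice of slot at each follow, and gives each new user a uniform unused name. Decoy slots on the other tracks are filled by requesting uniform decoys. Each mention costs at most one query.

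By Lemma 3 and a union bound over tracks, some track end appears within the first $Q$ mentions with probability at most
$$wQ(5/8)^D\le K^{2-5\ln(8/5)}=o(1).$$

Until a track end appears, each follow produces a mention with probability $2r$. So $F=\lfloor Q/(4r)\rfloor$ such follows produce more than $Q$ mentions with probability at most $e^{-Q/6}$. Finally,
$$F\ge(1-o(1))\frac{K^2}{1600\,\lambda\ln K}.$$
Averaging over the random network yields a fixed network with the claimed property. □

### 4.3 Minimax Regret

Let $\mathcal R(K,k,\lambda,n)$ be the infimum over policies of the worst-case regret on $K$-user networks in which all users are $\lambda$-visible. Policies may know all four parameters.

**Proposition 7.** *For large $K$, all $k\le K^{1-\gamma}$, all $\lambda\in(0,1]$ and all $n\ge1$,*
$$\boxed{\ \mathcal R(K,k,\lambda,n)\asymp\min\Big\{kn,\ \sqrt{kKn}+\frac{K^2}{\lambda\ln K}\Big\}\ }$$
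*with constants depending only on $\gamma$. For $n\le\exp(K^{\gamma/6})$, the same holds if only the users of $\mathcal K^*$ are required to be $\lambda$-visible.*

*Proof.* *Upper bound.* The bound $kn$ is trivial. We use the following result of Audibert, Bubeck and Lugosi (2014): when $k$ of at most $K$ given arms are played per round and their rewards in $[0,1]$ are observed, some policy has regret $O(\sqrt{kKn})$.

Run *LeastFollowed* until $K$ users are known, and then run that policy. By Proposition 3, the first stage costs at most $k\,\mathbb ET\le3Km$.

If only $\mathcal K^*$ is known to be visible, switch after $\lceil2Km/k\rceil$ rounds and use the pool found so far. The event that this pool misses part of $\mathcal K^*$ adds at most $\rho kn\le k$ to the regret.

*Lower bound.* Proposition 6 gives regret $\Omega(\min\{kn,K^2/(\lambda\ln K)\})$. It remains to obtain $\Omega(\min\{kn,\sqrt{kKn}\})$, for which we use the standard argument of Auer et al. (2002).

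Make every user a seed, with Bernoulli rewards. Choose a uniform $(k-1)$-set $G$ and a uniform user $i\notin G$. Give these $k$ users mean $1/2+\Delta$ and the others mean $1/2$, where $\Delta=\frac18\min\{1,\sqrt{K/(kn)}\}$. By symmetry, the average regret is $k\Delta(n-\mathbb E\tau_i)$, where $\tau_i$ is the final count of $i$.

If only $G$ had the higher mean, the expected count of $i$, averaged over $i$, would be at most $2kn/K\le n/4$. Each follow of $i$ adds at most $4\Delta^2$ to the Kullback–Leibler divergence between the two situations. The inequalities of Pinsker and Jensen give
$$\mathbb E\tau_i\le n/4+2n\Delta\sqrt{kn/K}\le n/2.$$
The average regret is thus at least $\frac1{16}\min\{kn,\sqrt{kKn}\}$. □

In the worst case, discovery therefore outweighs reward estimation until $n$ has order $K^3/(k\lambda^2\ln^2K)$.

### 4.4 Reciprocal Mentions

The decoys of Proposition 6 never mention the track users who mention them. This asymmetry is essential. Call a network *reciprocal* if each follow mentions at most one user and $p_{ij}=\mathbb P(M_{i,1}=\{j\})$ is symmetric.

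**Proposition 8.** *Let $k=1$. There is a policy, depending on $K$ and $\lambda$, that in every reciprocal network discovers any given $\lambda$-visible user $u$ in at most $2K^{3/2}/\lambda$ expected follows.*

*Proof.* Put $x=\sqrt K/\lambda$. The policy groups users into *cells*. To build a cell from some initial members, it follows each member an independent $\mathrm{Poisson}(x)$ number of times. Every mentioned user who has no cell yet joins this one and is treated likewise.

The first cell is built from the seeds. The policy then walks between cells. In cell $C$ it follows a uniform member. If a user outside $C$ is mentioned, it moves to that user's cell, building it first if necessary. All building together costs at most $Kx$ expected follows.

During building, a pair $\{i,j\}$ can affect membership at most once. By Poisson splitting, we may therefore sample the cells in advance, independently of the walk. They are the components of a graph with independent edges of probabilities $1-e^{-xp_{ij}}$, with the seeds merged.

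Let these edges arrive at exponential times of rates $p_{ij}$. Let $W(y)$ be the sum of $p_{ij}$ over pairs lying in different components at time $y$. The number of components falls at rate $W(y)$, and $W$ is nonincreasing. Hence
$$x\,\mathbb EW(x)\le\int_0^x\mathbb EW(y)\,dy\le K.$$

Now condition on the cells, and suppose $u$ is not in the first one. The walk moves from $C$ to $C'$ with probability $p(C,C')/|C|$, where $p(C,C')=\sum_{i\in C,\,j\in C'}p_{ij}$. This is the random walk with conductances $p(C,C')$ and loops that bring the weight of $C$ to $|C|$. By the commute-time identity (Chandra et al. 1989), it reaches the cell of $u$ in expected time at most $K$ times the effective resistance between the two cells.

By (1) and max-flow min-cut, some unit flow between these cells puts at most $p(C,C')/\lambda$ on each edge. Its energy is at most $W(x)/\lambda^2$, which bounds the resistance by Thomson's principle. The expected total cost is at most
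$$Kx+\frac{K^2}{x\lambda^2}=\frac{2K^{3/2}}\lambda.\qquad\square$$

## 5 Related Work

### 5.1 Data Capture

The capture process and the score (2) come from Gisselbrecht et al. (2015), who build on UCB-V (Audibert, Munos, and Szepesvári 2007). Their regret bound assumes that the users are known, so Proposition 5 does not contradict it.

Borgs et al. (2012) and Singla et al. (2015) study search with local visibility, where selecting a node exposes its whole neighborhood. The question of how long to listen does not arise there. Valko (2016, Section 3.2.2) lists optimal cumulative regret under crawling constraints as an open problem. Proposition 7 answers it for random mentions under a cut condition.

### 5.2 Multi-armed Bandit

Growing sets of arms go back to Whittle (1981). Ghalme et al. (2020) and Zheng, Xu and Yang (2026) measure regret against the best arm currently available. That benchmark would not charge a policy for failing to discover a source. In infinitely-armed bandits (Wang, Audibert, and Munos 2008), new arms come on demand from a common reservoir. In revealing bandits (Carpentier and Valko 2016), a pull shows random neighbors, but every arm can be played from the start. We know of no earlier tight bound on discovery time or regret under condition (1).

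### 5.3 Network Reliability

Propositions 2 and 5 are also statements about percolation. Take a digraph on $K$ vertices with capacities $c_{ij}$ and $s$–$t$ minimum cut $1$, and keep each arc independently with probability $1-e^{-xc_{ij}}$. The worst-case threshold for an $s$–$t$ path is
$$x=(1+o(1))\,(\ln2)^2K/\ln K.$$
To see this, use independent mentions of probabilities $1-e^{-xc_{ij}/m}$, take $\lambda=1-e^{-x/m}$, and let $m$ be large.

In contrast, $x=O(\ln K)$ suffices in undirected graphs when every cut has capacity at least $1$ (Alon 1995; Karger 1999). Brecht and Colbourn (1988) bound two-terminal reliability using edge-disjoint paths. Proposition 1 instead lets paths share the users who carry much flow.

Several of our tools are borrowed. Flows on broadcast links, as in Lemma 2, are used in network coding (Lun et al. 2008). Drawing a random path from a flow is classical (Lyons and Peres 2016). The parallel paths form the tribes function of Ben-Or and Linial (1985), and (4) is the optimization familiar from Bloom filters. The bound on $W(x)$ is a form of the sampling lemma of Karger, Klein and Tarjan (1995).

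## 6 Conclusion

We have determined how long a newly met user must be followed when mentions are the only route to other users. In the worst case the answer is $(1+o(1))(\ln2)^2K/(\lambda\ln K)$ rounds. Giving everybody the same quota is optimal up to a constant factor among all adaptive policies, and this fixes the minimax regret. These are worst-case results, and real networks may be much easier.

Three questions remain open. We obtain the exact constant for quotas, but not for general adaptive policies. Our bounds on discovery time and regret do not cover $k=K^{1-o(1)}$. Finally, we have no lower bound matching the exponent $3/2$ for reciprocal networks.
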